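# On the continuity of the Scaled MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the Optimized Scaled Maximum Mean Discrepancy of Arbel, Sutherland, Bińkowski and Gretton is bounded by a multiple of the Wasserstein distance, and so is continuous in the Wasserstein topology. The proof rests on one observation: the hidden layers of the critic map every ball to a set lying between two concentric balls. The outer ball bounds the MMD, and the inner ball bounds its scaling factor. The hypotheses are those of the original theorem. The constant printed in that theorem is incorrect, as a one-dimensional example shows. Ours is smaller than the one the original argument gives after correction, and is optimal up to a factor $2/(1-\alpha)$, where $\alpha$ is the leak of the activation.

## 1 Introduction

Implicit generative models are trained by minimizing a discrepancy between a model distribution and a target. For the discrepancy to guide training, it should become small as the model approaches the target, which is one motivation for the Wasserstein distance [2]. MMD GANs [5, 8] instead use the Maximum Mean Discrepancy (MMD) [7], maximized over kernels built on a deep network. This maximization can destroy continuity, because the network may be arbitrarily steep.

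Arbel et al. [1] address this with the *Scaled MMD*, which divides the MMD by a measure of the network's average steepness. Their main result, Theorem 1, says that this average is enough for well-conditioned Leaky-ReLU networks whose widths do not increase: the optimized loss is at most a constant times the Wasserstein distance. Their proof, the only one we know of, bounds the network's Lipschitz constant from above and its gradient from below. It uses four lemmas, concerning optimal couplings, rescaling of the parameters, activation patterns, and singular values of matrix products.

Maps that send each ball to a set between two comparable balls were studied by Bates et al. [3], under the name *Lipschitz quotient maps*. They note that linear surjections, bi-Lipschitz homeomorphisms and their compositions are examples, and they discuss linearizing such maps by differentiation. Qualitative arguments of a similar kind are known for networks of non-increasing width. Nguyen et al. [10] pull sets back through the layers to show that decision regions are connected, and Nouiehed and Razaviyayn [11] use openness of the layers to study local minima.

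In this paper, we keep the plan of [1] but obtain both of its bounds at once, by viewing the hidden layers as a Lipschitz quotient map. No Jacobian of the network is computed, and none of the four lemmas is used. We also correct the statement. The inequality printed in [1] is false, so its constant has to change; the hypotheses and the continuity conclusion remain as they were.

Section 2 recalls the loss and gives the counterexample. Section 3 states the corrected theorem and a nearly matching lower bound.

## 2 Learning kernels with the Scaled MMD

Let $\mathbb P$ and $\mathbb Q$ be distributions on $\mathcal X\subseteq\mathbb R^d$, and let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_k$. As in [1], define

$$
\operatorname{MMD}_k(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\mathcal H_k}\le1}\big(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f\big),
\qquad
\mathcal W(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\rm Lip}\le1}\big(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f\big),
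\tag{1}
$$

where $f$ ranges over functions integrable under both distributions. Given a probability measure $\mu$ and $\lambda>0$, the Scaled MMD is $\operatorname{SMMD}_{\mu,k,\lambda}=\sigma_{\mu,k,\lambda}\operatorname{MMD}_k$, where

$$
\sigma_{\mu,k,\lambda}^{-2}=\lambda+\int k(x,x)\,\mu(\mathrm dx)+\int\sum_{i=1}^d\partial_i\partial_{i+d}k(x,x)\,\mu(\mathrm dx).
\tag{2}
$$

Here $\partial_i$ and $\partial_{i+d}$ differentiate in the $i$th coordinate of the first and second argument. If (2) is infinite, the Scaled MMD is taken to be zero.

The kernels of interest are $k_\psi(x,y)=K(\phi_\psi(x),\phi_\psi(y))$, for a fixed kernel $K$ and a network

$$
\phi_\psi=T_L\circ\rho\circ T_{L-1}\circ\cdots\circ\rho\circ T_1,
\qquad T_l(u)=W^lu+b^l .
$$

The weights are $W^l\in\mathbb R^{d_l\times d_{l-1}}$, with $d_0=d$, and $\rho(t)=\max(t,\alpha t)$ acts on each coordinate. The parameter $\psi$ collects the weights and biases. For $\kappa\ge1$, let $\Psi^\kappa$ be the set of $\psi$ with $\sigma_{\min}(W^l)\ge\|W^l\|/\kappa>0$ for all $l$, where $\|\cdot\|$ is the operator norm. The Optimized Scaled MMD is

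$$
\mathcal D_{\rm SMMD}^{\mu,\Psi^\kappa,\lambda}(\mathbb P,\mathbb Q)=\sup_{\psi\in\Psi^\kappa}\operatorname{SMMD}_{\mu,k_\psi,\lambda}(\mathbb P,\mathbb Q).
$$

Theorem 1 of [1] assumes that $\mu$ has a density, that the widths do not increase, and that $K$ is regular with a constant $Q_K$. These are Assumptions (I) to (V) in Appendix A.1. The theorem asserts that

$$
\mathcal D_{\rm SMMD}^{\mu,\Psi^\kappa,\lambda}\le C_0\,\mathcal W,
\qquad
C_0=\frac{Q_K\,\kappa^{L/2}}{\sqrt{d_L}\,\alpha^{L/2}} .
\tag{3}
$$

We can test this on point masses, as in the DiracGAN of [9]. For the Gaussian kernel $K(a,b)=e^{-\|a-b\|^2/2}$ we have $Q_K=1$ and

$$
\operatorname{SMMD}^2_{\mu,k_\psi,\lambda}(\delta_x,\delta_y)
=\frac{2\big(1-e^{-\|\phi_\psi(x)-\phi_\psi(y)\|^2/2}\big)}{\lambda+1+\mathbb E_\mu\|\nabla\phi_\psi\|_F^2},
\qquad
\mathcal W(\delta_x,\delta_y)=\|x-y\| .
\tag{4}
$$

**Example 1 (the bound (3) fails).** Let all widths be $1$, all biases be $0$, and $\kappa=\lambda=1$. Take $W^l=1$ for $l<L$ and $W^L=\alpha^{1-L}$. Then $\phi_\psi(x)=x$ for $x\le0$ and $\phi_\psi(x)=\alpha^{1-L}x$ for $x\ge0$. With the Gaussian kernel, $\mu=\operatorname{Uniform}(-1,0)$ and $\theta=\alpha^{L-1}$, (4) gives

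$$
\operatorname{SMMD}_{\mu,k_\psi,1}(\delta_0,\delta_\theta)=\sqrt{\tfrac23\big(1-e^{-1/2}\big)}>\tfrac12,
\qquad
C_0\,\mathcal W(\delta_0,\delta_\theta)=\alpha^{L/2-1}.
$$

Thus (3) is violated whenever $L\ge3$ and $\alpha\le1/4$.

The cause is a dropped square in the gradient lemma of [1, Appendix A.2]. Its proof bounds a smallest singular value below by $(\alpha/\kappa)^L$, and its last line uses the same bound for the square of that value. With the square restored, the argument gives the constant

$$
C_1=\frac{Q_K\,\kappa^{L}}{\sqrt{d_L}\,\alpha^{L}} .
$$

## 3 Wasserstein bounds for the Scaled MMD

Both results of this section are proved in Appendix A.

### 3.1 Upper bound

**Theorem 1.** *Let $\phi_\psi$ be an $L$-layer Leaky-ReLU network whose widths do not increase, let $K$ be regular with constant $Q_K$, and let $\mu$ have a density (Assumptions (I) to (V)). Then for all $\mathbb P$, $\mathbb Q$ and $\lambda>0$,*

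$$
\mathcal D_{\rm SMMD}^{\mu,\Psi^\kappa,\lambda}(\mathbb P,\mathbb Q)\le C\,\mathcal W(\mathbb P,\mathbb Q),
\qquad
C=\frac{Q_K\,\kappa^{L}}{\alpha^{L-1}\sqrt{\kappa^2+d_L-1}} .
\tag{5}
$$

*In particular, $\mathcal W(\mathbb P_n,\mathbb P)\to0$ implies $\mathcal D_{\rm SMMD}^{\mu_n,\Psi^\kappa,\lambda}(\mathbb P_n,\mathbb P)\to0$ for any probability measures $\mu_n$ with densities. These may depend on $\mathbb P_n$ and $\mathbb P$.*

Since $\kappa\ge1$, we have $C\le\alpha C_1$. Theorem 1 therefore strictly improves the corrected bound of [1].

**Outer and inner balls.** Write $\phi_\psi=T_L\circ g$, and let $B(x,r)$ denote a closed Euclidean ball. The proof shows that

$$
B\big(g(x),mr\big)\ \subseteq\ g\big(B(x,r)\big)\ \subseteq\ B\big(g(x),Mr\big)
\qquad\text{for all }x\text{ and all }r>0,
\tag{6}
$$

with $M/m=(\kappa/\alpha)^{L-1}$. The outer ball says that the network is nowhere steep, and the inner ball that it is nowhere flat.

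The inclusions (6) hold at every point, including the kinks of the activation. They therefore pass through the layers with no exceptional sets to track, which removes the need for the lemmas of [1] on activation patterns and matrix products. Only the ratio $M/m$ enters, so the parameters need no rescaling. Couplings are avoided by comparing the two suprema in (1) directly, a standard step (see [12, Proposition 2]).

**Other hidden layers.** The proof uses nothing about $g$ except (6), so other layers can be substituted. Any activation with difference quotients in $[\alpha,1]$ gives the same theorem, whether or not it is homogeneous or piecewise linear. A residual block $u\mapsto u+F(u)$ with $\|F\|_{\rm Lip}\le q<1$ is a bijection by the contraction mapping theorem, as in [4]. It changes distances by factors between $1-q$ and $1+q$, so inserting it multiplies $C$ by $(1+q)/(1-q)$.

### 3.2 Lower bound

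**Proposition 2.** *Let $K$ be the Gaussian kernel. Fix $L\ge2$, $d_L\ge1$, $\kappa\ge1$, $\alpha\in(0,1)$ and $\lambda>0$, and take $d_0=\dots=d_{L-1}=d_L+1$. There are a probability measure $\mu$ with a density and a unit vector $v$ such that*

$$
\liminf_{\theta\downarrow0}\ \frac{\mathcal D_{\rm SMMD}^{\mu,\Psi^\kappa,\lambda}(\delta_0,\delta_{\theta v})}{\mathcal W(\delta_0,\delta_{\theta v})}
\ \ge\ \max\Big\{\frac{1-\alpha}{2},\ \kappa^{1-L}\Big\}\,C .
$$

Thus, among bounds of the form $Q_K$ times a function of $L$, $d_L$, $\kappa$ and $\alpha$, ours is optimal when $\kappa=1$. In general it is within a factor $2/(1-\alpha)$ of optimal.

**The printed constant.** We have $C/C_0\ge(\kappa/\alpha)^{L/2-1}$, with equality if $\kappa=1$ or $d_L=1$. In those two cases, Theorem 1 recovers (3) for $L\le2$. On the other hand, Proposition 2 shows that (3) fails for $\kappa=1$ at every depth $L\ge3$ and every leak. It also fails for each fixed $\kappa$ and $\alpha$ once $L$ is large enough.

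## 4 Conclusion

The continuity of the Optimized Scaled MMD follows from the two inclusions (6), which can be checked one layer at a time. They also give the correct growth of the constant with depth, namely $(\kappa/\alpha)^{L-1}$.

We have not found the exact best constant for $\kappa>1$, and so have not determined every parameter choice for which (3) happens to hold. The gap between our two bounds is widest when $\alpha$ is close to $1$, where the network is nearly affine.

## A Proofs

### A.1 Continuity of the Optimized Scaled MMD

The assumptions are those of [1], with the same numbering.

- **(I)** The probability measure $\mu$ has a Lebesgue density.
- **(II)** The widths satisfy $d_0\ge d_1\ge\dots\ge d_L$.
- **(III)** The activation is $\rho(t)=\max(t,\alpha t)$, with $0<\alpha<1$.
- **(IV)** For some $L_K>0$, $\|K(a,\cdot)-K(b,\cdot)\|_{\mathcal H_K}\le L_K\|a-b\|$ for all $a,b$.
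- **(V)** $K$ is twice differentiable, and for some $\gamma_K>0$ the matrix $H(a)=\nabla_b\nabla_cK(b,c)\big|_{b=c=a}$ satisfies $H(a)\succeq\gamma_K^2I$ for all $a$.

Set $Q_K=L_K/\gamma_K$. The Gaussian kernel has $L_K=\gamma_K=1$, because $2(1-e^{-t^2/2})\le t^2$ and $H=I$. We regard the network as a map on all of $\mathbb R^d$.

Assumption (I) serves only to give (2) a meaning. By Rademacher's theorem [6, Section 3.1], a Lipschitz map between Euclidean spaces is differentiable Lebesgue-almost everywhere. Hence $\phi_\psi$ is differentiable $\mu$-almost everywhere.

(For Leaky ReLU this is elementary. At each point, $\phi_\psi$ agrees with one of finitely many affine maps. At a point outside finitely many hyperplanes, distinct maps in this list take distinct values, so by continuity $\phi_\psi$ agrees with a single one of them nearby.)

**Theorem 1 (restated).** *Under Assumptions (I) to (V), $\mathcal D_{\rm SMMD}^{\mu,\Psi^\kappa,\lambda}\le C\,\mathcal W$, with $C$ as in (5).*

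*Proof.* Fix $\psi\in\Psi^\kappa$ and drop it from the notation. Write $\phi=T_L\circ g$, where $g$ is the identity if $L=1$.

*The two balls.* If two maps satisfy (6), with factors $(m,M)$ and $(m',M')$, then their composition satisfies it with $(mm',MM')$. So it is enough to consider each piece of $g$.

- By (II) and the singular value decomposition, $T_l$ maps $B(x,r)$ onto a solid ellipsoid centered at $T_l(x)$. Its $d_l$ semi-axes are $r$ times the singular values of $W^l$, which gives the factors $(\|W^l\|/\kappa,\ \|W^l\|)$.
- By (III), $\rho$ is a $1$-Lipschitz bijection of $\mathbb R^{d_l}$ with a $(1/\alpha)$-Lipschitz inverse, which gives the factors $(\alpha,1)$.

Hence $g$ satisfies (6) with $M/m=(\kappa/\alpha)^{L-1}$.

*The outer ball bounds the MMD.* The outer inclusion says that $g$ is $M$-Lipschitz. If $\|f\|_{\mathcal H_k}\le1$, then the reproducing property and (IV) give

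$$
|f(x)-f(y)|\le\|k(x,\cdot)-k(y,\cdot)\|_{\mathcal H_k}
=\|K(\phi(x),\cdot)-K(\phi(y),\cdot)\|_{\mathcal H_K}
\le L_KM\|W^L\|\,\|x-y\| .
$$

By (1), it follows that $\operatorname{MMD}_k\le L_KM\|W^L\|\,\mathcal W$.

*The inner ball bounds the scaling factor.* Let $w_j$ be the $j$th row of $W^L$, so that $\phi_j=\langle w_j,g\rangle+b^L_j$. At any $x$ where $\phi$ is differentiable, the inner inclusion gives

$$
mr\|w_j\|\ \le\ \sup_{y\in B(x,r)}\big(\phi_j(y)-\phi_j(x)\big)\ \le\ r\|\nabla\phi_j(x)\|+o(r)
\qquad\text{as } r\downarrow0 .
$$

Thus $\|\nabla\phi_j(x)\|\ge m\|w_j\|$ for every $j$. By the chain rule and (V),

$$
\sum_{i=1}^d\partial_i\partial_{i+d}k(x,x)
=\sum_{i=1}^d\partial_i\phi(x)^{\mathsf T}H(\phi(x))\,\partial_i\phi(x)
\ \ge\ \gamma_K^2\|\nabla\phi(x)\|_F^2
\ \ge\ \gamma_K^2m^2\|W^L\|_F^2 .
$$

This holds $\mu$-almost everywhere, and the other terms of (2) are nonnegative. So $\sigma_{\mu,k,\lambda}\le1/(\gamma_Km\|W^L\|_F)$.

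*Combining the bounds.* One singular value of $W^L$ equals $\|W^L\|$, and the other $d_L-1$ are at least $\|W^L\|/\kappa$. Therefore

$$
\operatorname{SMMD}_{\mu,k,\lambda}
\ \le\ Q_K\,\frac Mm\,\frac{\|W^L\|}{\|W^L\|_F}\,\mathcal W
\ \le\ Q_K\Big(\frac\kappa\alpha\Big)^{L-1}\frac{\kappa}{\sqrt{\kappa^2+d_L-1}}\,\mathcal W
\ =\ C\,\mathcal W .
$$

Since $C$ depends on neither $\psi$ nor $\mu$, both (5) and the convergence statement follow. ∎

The two kernel computations above, with the reproducing property and with the chain rule, also appear in [1], in the proofs of its Proposition 2 and Theorem 1.

### A.2 When the bound is nearly attained

The following construction is not needed for Theorem 1. It amplifies one input coordinate in every hidden layer, and then cancels that coordinate on the support of $\mu$.

*Proof of Proposition 2.* Put $s=d_L$. Index the coordinates of $\mathbb R^{s+1}$ by $0,\dots,s$, with standard basis $e_0,\dots,e_s$. Let $A=\operatorname{diag}(\kappa,1,\dots,1)$, and let $R$ be the orthogonal map

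$$
Ru=\Big(\frac{u_1+u_0}{\sqrt2},\ \frac{u_1-u_0}{\sqrt2},\ u_2,\dots,u_s\Big).
$$

For $t>0$, take all biases zero and

$$
W^l=A\quad(l\le L-2),\qquad W^{L-1}=RA,\qquad
W^Lz=t\Big(\kappa\,\frac{z_0+z_1}{\sqrt2},\ z_2,\dots,z_s\Big).
$$

The rows of $W^L$ are orthogonal, with lengths $t\kappa,t,\dots,t$. So every layer has condition number at most $\kappa$.

Let $u=A^{L-1}\rho^{\circ(L-2)}(x)$, where $\rho^{\circ n}$ is the $n$-fold iterate of $\rho$. Since $\rho$ is positively homogeneous, it commutes with $A$, and

$$
\phi(x)=t\Big(\frac\kappa2\big[\rho(u_1+u_0)+\rho(u_1-u_0)\big],\ \rho(u_2),\dots,\rho(u_s)\Big).
\tag{7}
$$

Let $\mu$ be uniform on the box $(-\kappa^{1-L},0)\times(-2,-1)^s$. On this box $|u_0|<\alpha^{L-2}$, while $u_j=\alpha^{L-2}x_j<-\alpha^{L-2}$ for $j\ge1$. Every argument of $\rho$ in (7) is then negative, so on the box

$$
\phi(x)=t\alpha^{L-1}(\kappa x_1,x_2,\dots,x_s),
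\qquad
\|\nabla\phi(x)\|_F=tG,
\qquad\text{where } G=\alpha^{L-1}\sqrt{\kappa^2+s-1}.
$$

Formula (7) also gives $\phi(0)=0$ and, for $\theta>0$,

$$
\|\phi(\theta e_0)\|=t\theta\,\kappa^L\,\frac{1-\alpha}2,
\qquad
\|\phi(\theta e_1)\|=t\theta\,\kappa .
$$

Let $v$ be whichever of $e_0$ and $e_1$ gives the larger value. Then $\|\phi(\theta v)\|=ct\theta$, with $c=\kappa^L\max\{(1-\alpha)/2,\ \kappa^{1-L}\}$. Neither $\mu$ nor $v$ depends on $t$, so we may choose $t=\theta^{-1/2}$ in (4) to get

$$
\left(\frac{\mathcal D_{\rm SMMD}^{\mu,\Psi^\kappa,\lambda}(\delta_0,\delta_{\theta v})}{\mathcal W(\delta_0,\delta_{\theta v})}\right)^2
\ \ge\ \frac{2\big(1-e^{-c^2\theta/2}\big)}{\theta\,\big((\lambda+1)\theta+G^2\big)}
\ \longrightarrow\ \frac{c^2}{G^2}
\qquad\text{as }\theta\downarrow0 .
$$

Since $Q_K=1$, we have $C=\kappa^L/G$, and $c/G$ is the claimed bound. ∎
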